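# Limits of Fixed-Horizon Knowledge Distillation for Competing Risks Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Published risk models often report one number per patient: the probability of a given event by a fixed horizon. Deng et al. (2026) distill such binary teachers into competing risks students, and attribute their weaker performance to lost information about timing and competing events. We show that in standard models this information is present, but can be exponentially expensive to extract. For piecewise affine hazard networks with locally nonconstant features and a generic output layer, an exact binary teacher determines the whole incidence curve of its cause. We then study a two-cause, piecewise exponential Cox model with $K$ intervals and $d$ Gaussian covariates, under boundedness and nondegeneracy conditions and a known censoring law. Given $n$ internal subjects and a teacher function with $L^2$ error $\varepsilon$, the minimax excess deviance has order
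$$\min\{d/n,\ \varepsilon^2\}+\min\{K/n,\ e^{\Theta(K)}\varepsilon^2\},$$
truncated at one. Thus a moderately accurate teacher for one cause removes the dimension cost for both causes, while improving the term $K/n$ requires exponential accuracy. We also construct two models on 52 intervals whose baseline hazards differ threefold in every interval after the first, but whose horizon risks differ by less than $10^{-33}$.

## 1. Introduction

Discrete Survival Knowledge Distillation (DiSKD; Deng et al., 2026) strengthens a small survival study with predictions from an external teacher. One variant needs only the cumulative incidence of a single cause at a single horizon, while the student estimates the hazard of every cause in every interval. In their kidney transplant application, this variant improves on internal training but trails teachers that report hazards over time. Their local risk expansion concerns teachers that supply hazards on the student's grid. It leaves open how much any method could gain from the binary teacher.

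A binary prediction appears to say nothing about timing. With one cause, permuting the intervals leaves it unchanged. With competing causes, however, it depends on which cause acts first, and the dependence is stronger in high-risk patients. Variation across patients therefore carries information about order in time.

Earlier work addresses different questions. Huang et al. (2016) improve Cox estimation using finitely many external subgroup survival probabilities, and Wang et al. (2021) integrate external hazard sequences. Statistical theories of distillation treat teachers that predict the student's own outcome (Menon et al., 2020; Dao et al., 2021; Zhao & Zhu, 2023). Fotakis et al. (2021) learn from coarse labels under an assumption that the coarsening preserves information. Classical identification theorems for competing risks start from the joint law of time and cause (Heckman & Honoré, 1989), which is the object to be recovered here. We are not aware of an earlier identification theorem or minimax rate for recovering that law from a fixed-horizon risk function.

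Our contributions are as follows: (1) we identify the hazards from an exact binary teacher, up to unavoidable relabelings, for affine logits with rationally independent slopes, and extend this to generic piecewise affine networks; (2) in the Cox model of Assumption 2.1, we prove global Lipschitz stability with constant $e^{\Theta(K)}$, with all slopes and baseline hazards unknown; (3) in that model, we determine the minimax risk for all $n,d,K,\varepsilon$, up to constant factors and the constant in the exponent; and (4) we show that timing remains hard to recover when the causes have different covariate effects. The lower bounds apply to every student, including DiSKD with any architecture and tuning.

## 2. Method

### 2.1. Discrete Competing Risks Model

Consider $J$ causes and times $\tau_1<\dots<\tau_K$. Index $0$ denotes no event. The discrete hazards are
$$\lambda_j(\tau_k;z)=\frac{e^{r_{jk}(z)}}{\sum_{l=0}^Je^{r_{lk}(z)}},\qquad j=0,\dots,J,\qquad r_{0k}=0.\tag{1}$$
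A binary teacher predicts the cumulative incidence of cause 1 at the last time,
$$F(z)=\sum_{k=1}^K\lambda_1(\tau_k;z)\prod_{l<k}\lambda_0(\tau_l;z).\tag{2}$$

### 2.2. Cause-Specific Cox Model

For the quantitative results, take $J=2$, $K\ge2$ and $\tau_k=k/K$. On interval $k$, cause $j$ has continuous-time hazard $b_{jk}a_j(z)$, where $a_j(z)=\exp(\beta_j^\top z)$. Event times are recorded only to the interval. This gives the submodel of (1) with
$$\lambda_j(\tau_k;z)=\frac{b_{jk}a_j}{s_k}\big(1-e^{-s_k/K}\big),\qquad s_k=b_{1k}a_1+b_{2k}a_2.\tag{3}$$
Write $\theta=(\beta_1,\beta_2,b)$, and let $\pi_k=b_{1k}/(b_{1k}+b_{2k})$ be the baseline cause mix.

**Assumption 2.1.** Fix $M\ge4$.

(A1) **Design.** $Z\sim N(0,I_d)$. Given $Z$, censoring occurs on the grid, is independent of the event, and has a known law that does not depend on $\theta$. The censoring time is at least $\tau_K$ with conditional probability at least $1/M$.

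(A2) **Bounded parameters.** $|\beta_j|\le M$ and $1/M\le b_{jk}\le M$.

(A3) **Common risk direction.** Some $w$ with $|w|\le M$ satisfies $w^\top\beta_1=w^\top\beta_2=1$.

(A4) **Changing cause mix.** $|\pi_{k+1}-\pi_k|\ge M^{-K}$ for $k<K$.

The vector $w$ is unknown. For $M$ large enough, (A3) holds for any linearly independent slopes and for any equal nonzero slopes. A condition like (A4) is needed for identification: if two adjacent intervals have the same mix, hazard can be moved between them without changing $F$.

Let $\Theta_0$ be the set of parameters satisfying (A2), and $\Theta$ the compact subset that also satisfies (A3) and (A4). Define
$$\rho^2(\theta,\theta')=\sum_j|\beta_j-\beta_j'|^2+\frac1K\sum_{j,k}(b_{jk}-b'_{jk})^2.$$
Throughout, $c,C>0$ depend only on $M$ and may change between occurrences.

### 2.3. Teacher Predictions and Risk

The student receives $n$ independent internal records and a deterministic function $\tilde F$, which it may evaluate anywhere. Let $\|\cdot\|$ be the $L^2$ norm under the law of $Z$. Let $P_\theta$ be the law of one record, and $\hat P$ the law implied by the student's hazards. The excess predictive deviance per subject is $\mathrm{KL}(P_\theta\|\hat P)$. We study
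$$\mathcal R=\inf_{\hat P}\ \sup_{\theta\in\Theta}\ \sup_{\|\tilde F-F_\theta\|\le\varepsilon}E_\theta\,\mathrm{KL}(P_\theta\|\hat P).$$
The student may know $M$ and $\varepsilon$, and its hazards need not have the form (3).

### 2.4. Distilled Estimators

The *teacher fit* $\tilde\theta$ minimizes $\|F_\theta-\tilde F\|$ over $\Theta$ and uses no internal data. The *reduced fit* restricts both slopes to $\operatorname{span}(\tilde\beta_1,\tilde\beta_2)$. It estimates the remaining parameters, at most $2K+4$ of them, from the internal records using the robust estimator of Birgé (2006).

## 3. Theoretical Properties

We first consider an exact teacher and then account for teacher error. All proofs are in Appendix A.

**Theorem 3.1** (Identification). *Let $J\ge2$. Consider two models (1) whose logits are affine on a nonempty open set $O$. Suppose the $JK$ slope vectors of the first model are linearly independent over $\mathbb Q$. Then $F=F'$ on $O$ if and only if*
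$$\lambda'_j(\tau_k;\cdot)=\lambda_{\sigma_k(j)}(\tau_k;\cdot)\quad\text{on }O$$
*for permutations $\sigma_k$ of $\{0,\dots,J\}$ such that $\sigma_k(1)=1$ for all $k$ and $\sigma_k(0)=0$ for all $k<K$.*

Rational independence holds for almost all slopes, even with a single covariate. With two causes, the only ambiguity is an exchange of "competing event" and "no event" in the last interval. The result passes to networks with ReLU features.

**Corollary 3.2.** *Let $J\ge2$ and $r_{jk}=\alpha_{jk}+W_{jk}^\top\phi$. Suppose $\phi$ is continuous, piecewise affine with finitely many polyhedral pieces, and nonconstant on each piece meeting an open set $O$. For almost every $W$, any model with continuous piecewise affine logits and the same $F$ on $O$ has, on $O$, the same cause-1 hazards for all $k$ and the same overall hazards for $k<K$. In particular, it has the same cause-1 incidence at every horizon.*

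The next result measures the stability of recovery in the Cox model.

**Theorem 3.3** (Stability). *Under Assumption 2.1, for all $\theta,\theta'\in\Theta$,*
$$\max_j\operatorname{dist}\big(\beta_j,\operatorname{span}(\beta'_1,\beta'_2)\big)\le C\|F_\theta-F_{\theta'}\|,\tag{4}$$
$$\rho(\theta,\theta')\le e^{CK}\|F_\theta-F_{\theta'}\|.\tag{5}$$
*The best constant in (5) is at least $ce^{cK}$.*

By (5) and Pinsker's inequality, the population Bernoulli KL penalty of Deng et al. (2026, Section 4.2), with an exact teacher, is minimized over $\Theta$ only at the truth. The contrast between (4) and (5) determines the value of an inexact teacher.

**Theorem 3.4** (Minimax risk). *Define*
$$\psi_\gamma=\min\Big\{1,\ \min\Big(\frac dn,\ \varepsilon^2\Big)+\min\Big(\frac Kn,\ e^{\gamma K}\varepsilon^2\Big)\Big\}.$$
*Under Assumption 2.1, for all $n,d\ge1$, $K\ge2$ and $\varepsilon\ge0$,*
$$c\,\psi_c\le\mathcal R\le C\,\psi_C.$$

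For $K\le d\le n$, the theorem gives four regimes.

| Squared teacher error | Minimax risk |
|---|---|
| $\varepsilon^2\ge d/n$ | of order $d/n$, as without a teacher |
| $K/n\le\varepsilon^2\le d/n$ | of order $\varepsilon^2$ |
| $e^{-cK}K/n\le\varepsilon^2\le K/n$ | of order $K/n$ |
| $\varepsilon^2\le e^{-CK}K/n$ | at most $Ce^{CK}\varepsilon^2$, using no internal data |

A teacher that never predicts cause 2 can therefore reduce the risk of the full model by a factor of order $d/K$. The risk then stays at order $K/n$ over an exponentially wide range of teacher errors.

*Remark* 3.5. Sharing the teacher's data does not remove this plateau. If $\tilde F$ is replaced by $N\le ce^{cK}$ independent external records, each containing $Z$ and a Bernoulli$(F_\theta(Z))$ label, the minimax risk is still at least $c\min(1,K/n)$.

## 4. Distillation with Heterogeneous Covariate Effects

The lower bound in Theorem 3.4 uses equal slopes. This section shows that timing is hard to recover for other covariate effects too.

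### 4.1. A Lower Bound at Every Pair of Slopes

**Proposition 4.1.** *Under Assumption 2.1, fix any admissible slopes and reveal them to the student. If $\varepsilon\ge Ce^{-c\sqrt K}$, the minimax risk over the admissible baselines is at least $c\min(1,K/n)$.*

### 4.2. Two Models with Nearly the Same Teacher

Let $K\ge3$, $m=K-1$ and $\kappa>0$. Put $\varphi_i=i\pi/m$ and $t_i=\kappa(\cos\varphi_{i-1}-\cos\varphi_i)/2$. Define two baselines by $b^\pm_{11}=b^\pm_{21}=K\kappa$ and
$$b^\pm_{1,i+1}=Kt_i\Big\{1\pm\frac{(-1)^i}2\Big\},\qquad b^\pm_{2,i+1}=Kt_i\Big\{1\mp\frac{(-1)^i}2\Big\},\qquad i=1,\dots,m.$$
For both causes, they differ by a factor of three in every interval after the first.

**Proposition 4.2.** *For all $a_1,a_2>0$, the horizon risks obtained from these baselines through (2) and (3) satisfy*
$$|F^+-F^-|\le5m\cdot5^{-m}.$$

The bound covers arbitrary covariate effects shared by the two models, including neural ones, and any covariate law. For a weekly grid over one year, $K=52$, it is below $10^{-33}$. The example gives explicit constants, although for fixed $M$ and large $K$ its baselines fall outside (A2).

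## 5. Discussion

In the Cox class studied here, a moderately accurate binary teacher reveals which covariate directions matter, while the interval-level hazards must come from local event times. No change of loss or architecture avoids this restriction in the worst case.

Several questions remain. The two constants in the exponent of Theorem 3.4 are not matched. For fixed unequal slopes, the plateau is proved only down to teacher error $Ce^{-c\sqrt K}$. The upper bounds assume two causes, Gaussian covariates and linear effects, and the network result gives identification without a rate. Finally, our estimators evaluate the teacher beyond the internal subjects. We do not claim that they are computationally efficient or that DiSKD attains their risk.

## References

Alessandrini, G. and Vessella, S. Lipschitz stability for the inverse conductivity problem. *Adv. Appl. Math.*, 35, 2005.

Batenkov, D. and Yomdin, Y. On the accuracy of solving confluent Prony systems. *SIAM J. Appl. Math.*, 73, 2013.

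Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

Dao, T., Kamath, G. M., Syrgkanis, V., and Mackey, L. Knowledge distillation as semiparametric inference. arXiv:2104.09732, 2021.

Deng, F., Luo, L., Wang, D., Li, Q., Kong, L., and He, K. Discrete survival knowledge distillation for competing risks analysis. *ICML*, 2026.

Fefferman, C. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10, 1994.

Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. Efficient algorithms for learning from coarse labels. arXiv:2108.09805, 2021.

Gromov, M. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

Heckman, J. J. and Honoré, B. E. The identifiability of the competing risks model. *Biometrika*, 76, 1989.

Huang, C.-Y., Qin, J., and Tsai, H.-T. Efficient estimation of the Cox model with auxiliary subgroup survival information. *J. Amer. Statist. Assoc.*, 111, 2016.

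Klartag, B. Convex geometry and waist inequalities. *Geom. Funct. Anal.*, 27, 2017.

Lorentz, G. G. A problem of plane measure. *Amer. J. Math.*, 71, 1949.

Menon, A. K., Rawat, A. S., Reddi, S. J., Kim, S., and Kumar, S. Why distillation helps: a statistical perspective. arXiv:2005.10419, 2020.

Rondi, L. A remark on a paper by Alessandrini and Vessella. *Adv. Appl. Math.*, 36, 2006.

Wang, D., Ye, W., Sung, R., Jiang, H., Taylor, J. M. G., Ly, L., and He, K. Kullback-Leibler-based discrete failure time models for integration of published prediction models with new time-to-event dataset. arXiv:2101.02354, 2021.

Zhao, Q. and Zhu, B. Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838, 2023.

# A. Proofs

## A.1. Proof of Theorem 3.1 and Corollary 3.2

The stated permutations leave (2) unchanged. For the converse we recover the model from the poles of its output, an idea used for other networks by Fefferman (1994).

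**Step 1: Irreducible denominators.** The slopes of both models generate a free abelian group $\Gamma$ of finite rank. The functions $e^{\gamma^\top z}$, $\gamma\in\Gamma$, are linearly independent on $O$. They span a Laurent polynomial ring, which has unique factorization and whose units are monomials. We take Newton polytopes in $\Gamma\otimes\mathbb R$. The polytope of a product is the Minkowski sum of those of its factors.

Let $\beta_{jk}$ be the slope of $r_{jk}$. Put $x_{jk}=e^{r_{jk}}$ and $E_k=1+\sum_{j\ge1}x_{jk}$.

Any sum of this form with $J\ge2$ rationally independent exponents is irreducible. Indeed, after refining the lattice it becomes $1+\sum_jc_jX_j^N$ with $c_j\ne0$. Eisenstein's criterion applies in $X_J$, because $1+\sum_{j<J}c_jX_j^N$ is nonconstant and squarefree. Refining the lattice does not turn nonunits into units. Thus each $E_k$ is irreducible, and their Newton polytopes show that no two are associates.

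**Step 2: No cancellation.** For each $k$,
$$F=\sum_{l<k}\frac{x_{1l}}{E_1\cdots E_l}+\frac{N_k}{E_1\cdots E_K},\qquad N_k=\sum_{l\ge k}x_{1l}\prod_{i>l}E_i .$$
The exponents of the nonzero polynomial $N_k$ lie in the span of $\beta_{1k}$ and the slopes of later intervals. Its polytope therefore contains no segment parallel to $\beta_{2k}$, so $E_k$ does not divide $N_k$. Hence $E_k$ occurs in the reduced denominator of $F=F'$ and divides some $E'_l$.

The polytope of that $E'_l$ has dimension at least $J$. Its $J$ slopes are therefore rationally independent, and it is irreducible by Step 1. So $E'_l$ is a monomial times $E_k$, and $k\mapsto l$ is a bijection. Matching terms shows that the primed probability vector in interval $l$ is a permutation of the unprimed vector in interval $k$.

**Step 3: Time order.** The $x_{jk}$, $j\ge1$, are algebraically independent. Hence $F=F'$ remains true when the $K$ probability vectors range freely over their simplices, including the vertices by continuity.

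A choice of vertices is a word in $\{0,\dots,J\}^K$, and $F$ indicates that its first nonzero letter is 1. The function $F'$ applies the same rule after reordering positions and relabeling letters. Fixing the first position read by $F'$ at a suitable letter forces $F'=1$. For $F$, the only such assignment is letter 1 in position 1, since letter 2 there forces $F=0$. So both functions read position 1 first, and $\sigma_1(1)=1$.

If $K>1$, the no-event letter is the only first letter that leaves either function nonconstant. Hence $\sigma_1(0)=0$. Fix that letter and use induction on $K$.

For the corollary, the slopes on a piece are $A^\top W_{jk}$, where $A\ne0$ is the Jacobian of $\phi$. Each nontrivial rational relation confines $W$ to a proper subspace, and there are countably many relations. Outside this null set, apply the theorem near each point where both models are locally affine. These points are dense, and continuity completes the proof. $\square$

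## A.2. Preliminary Lemmas

Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma A.1.** *For $\theta,\theta'\in\Theta_0$ and $\rho=\rho(\theta,\theta')$,*
$$c\rho^2\le h^2(P_\theta,P_{\theta'})\le\mathrm{KL}(P_\theta\|P_{\theta'})\le C\rho^2,\qquad\|F_\theta-F_{\theta'}\|\le C\rho.$$

*Proof.* The inequality $h^2\le\mathrm{KL}$ is standard. Put $H_{jk}=b_{jk}a_j(z)$. Given $z$, the KL divergence between uncensored continuous-time records on $[0,1]$ is at most
$$\frac1K\sum_{j,k}\Big(H_{jk}\log\frac{H_{jk}}{H'_{jk}}-H_{jk}+H'_{jk}\Big)\le\frac1{2K}\sum_{j,k}\max(H_{jk},H'_{jk})\log^2\frac{H_{jk}}{H'_{jk}}.$$
Gaussian moment bounds make its expectation at most $C\rho^2$. Data processing gives the KL bound. Pinsker's inequality, applied given $z$, gives the bound for $F$.

For the lower bound, restrict to those $z$ whose projection on the span of the four slopes has norm at most 1. There the uncensored event probabilities $f_{jk}$ are of order $1/K$, and all survival probabilities are at least $c$. By (A1), the conditional squared Hellinger distance is at least $cK|f-f'|^2$.

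The two survival curves differ by at most $\sqrt{2K}|f-f'|$. Dividing event probabilities by survival probabilities gives
$$|\lambda_j(\tau_k;z)-\lambda'_j(\tau_k;z)|\le C\big(|f_{jk}-f'_{jk}|+K^{-1/2}|f-f'|\big).$$
Also $H_{jk}/K=-\lambda_j\log(1-\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, which is Lipschitz on $\{\lambda_1,\lambda_2\ge0,\ \lambda_1+\lambda_2\le1-c\}$. Hence
$$K|f-f'|^2\ge\frac cK\sum_{j,k}(H_{jk}-H'_{jk})^2\ge\frac cK\sum_{j,k}\Big\{\log\frac{b_{jk}}{b'_{jk}}+(\beta_j-\beta'_j)^\top z\Big\}^2.$$
Integrate over the chosen region. The cross terms vanish by symmetry, and the span has dimension at most four, so the integral is at least $c\rho^2$. $\square$

The next lemma is a standard propagation-of-smallness estimate. Let $Q=[-1,1]^4$, and let $\|f\|_R$ be the supremum of $|f|$ on the centered polydisc of radius $R$ in $\mathbb C^4$.

**Lemma A.2.** *For each $R\ge1$ there are $R'$ and $C_R$ such that every entire $f$ satisfies*
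$$\|f\|_R\le C_R\big(\|f\|_{L^2(Q)}\|f\|_{R'}\big)^{1/2}.$$

*Proof.* Expansion in Legendre polynomials gives $A=A(R)\ge2$ such that $\|P\|_R\le A^\ell\|P\|_{L^2(Q)}$ for all polynomials of degree less than $\ell$. Take $R'=A^2R$, and let $P$ be the Taylor polynomial of $f$ of degree less than $\ell$. Cauchy's estimate on complex lines gives $\|f-P\|_R\le2A^{-2\ell}\|f\|_{R'}$. Thus
$$\|f\|_R\le A^\ell\|f\|_{L^2(Q)}+10A^{-\ell}\|f\|_{R'}.$$
Optimize over integers $\ell\ge0$, using $\|f\|_{L^2(Q)}\le4\|f\|_{R'}$. $\square$

## A.3. Proof of Theorem 3.3

Put $G=F_\theta-F_{\theta'}$, $\zeta=\|G\|$ and $\rho=\rho(\theta,\theta')\le C$. Both functions depend only on the span of the four slopes, and we may project $w,w'$ onto it. We may therefore take $d=4$.

**Step 1: Analytic representation.** Let $U_j(t)$ be the cumulative baseline hazard of cause $j$. Then $F_\theta(z)=\Psi_b(a_1(z),a_2(z))$, where
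$$\Psi_b(a_1,a_2)=\int_0^1a_1e^{-a_1U_1-a_2U_2}\,dU_1=\sum_{p\ge1,\,q\ge0}c_{pq}a_1^pa_2^q,\tag{6}$$
$$c_{pq}=\frac{(-1)^{p+q-1}}{(p-1)!\,q!}\int_0^1U_1^{p-1}U_2^q\,dU_1.$$
In particular $c_{20}=-c_{10}^2/2$, and (A2) gives
$$M^{-(p+q)}\le(p+q)(p-1)!\,q!\,|c_{pq}|\le M^{p+q}.\tag{7}$$

Thus $F_\theta$ is entire. Take any two parameters in $\Theta_0$ and a complex $z$ with all $|a_j(z)|,|a'_j(z)|\le A$, where $A\ge1$. Differentiating (6) along the segment between the parameters gives
$$|F_\theta(z)-F_{\theta'}(z)|\le(1+|z|)\,e^{CA}\rho(\theta,\theta').\tag{8}$$

For complex $y$ with $|y|\le2\pi M$, put $\omega_j=e^{\beta_j^\top y}$. The first two Fourier coefficients of $t\mapsto F_\theta(\mathrm itw+y)-F_\theta(\mathrm itw)$ are
$$c_{10}(\omega_1-1)\quad\text{and}\quad c_{20}(\omega_1^2-1)+c_{11}(\omega_1\omega_2-1).$$
By (7), it follows that
$$|\omega_1-1|+|\omega_2-1|\le C\max_{0\le t\le2\pi}|F_\theta(\mathrm itw+y)-F_\theta(\mathrm itw)|.\tag{9}$$
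Fix $R=4\pi M+1$ for the rest of the proof.

**Step 2: The covariate subspace.** Let $v$ be a real unit vector orthogonal to $\beta'_1$ and $\beta'_2$, and put $\nu=|v^\top\beta_1|+|v^\top\beta_2|$. Consider
$$f(z)=F_\theta(z+v)-F_\theta(z)=G(z+v)-G(z).$$
The first expression gives $\|f\|_{R'}\le C\nu$, and the second gives $\|f\|_{L^2(Q)}\le C\zeta$. By (9) and Lemma A.2, $\nu\le C\sqrt{\zeta\nu}$. This proves (4).

For (5), we may assume $\zeta\le\zeta_0e^{-K}\rho$ for a small constant $\zeta_0=\zeta_0(M)$, since otherwise (5) is immediate.

**Step 3: Localization of the slopes.** We claim that $|\beta_j-\beta'_j|\le1/(2M)$ for both $j$ if $\zeta_0$ is small enough.

Otherwise, take a sequence of counterexamples with $\zeta\to0$, allowing $K$ to vary. Along a subsequence, the slopes, the vectors $w,w'$ and all coefficients converge. By (7), the series converge locally uniformly to entire functions. These limits agree on $\mathbb R^4$, and hence on $\mathbb C^4$.

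On $\mathrm i\mathbb R^4$ the limits are absolutely convergent trigonometric series, so they have the same frequencies. Call $w^\top\gamma$ the level of a vector $\gamma$. The frequency $p\beta_1+q\beta_2$ has level $p+q$, which determines the sign of $c_{pq}$. So no frequency cancels, and the same holds for the primed series. Therefore
$$\{p\beta_1+q\beta_2:p\ge1,\ q\ge0\}=\{p\beta'_1+q\beta'_2:p\ge1,\ q\ge0\}.$$

In this set, levels are positive integers and each level is finite. The set contains the distinct points $\beta'_1+q\beta'_2$, $q\ge0$, so $\beta'_1$ and $\beta'_2$ have positive integer levels. Representing $\beta_1$, of level one, in the right-hand set gives $\beta_1=\beta'_1$. Representing $\beta_1+\beta_2$ gives $\beta_2\in\{\beta_1,\beta'_2\}$. By symmetry $\beta'_2\in\{\beta_1,\beta_2\}$. Hence $\beta_2=\beta'_2$, a contradiction.

**Step 4: Recovery of the slopes.** By (8) and Lemma A.2,
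$$\Delta:=\|G\|_R\le C\sqrt{\zeta\rho}.$$
The function $F_\theta$ has period $y=2\pi\mathrm iw$, so $F_{\theta'}(z+y)-F_{\theta'}(z)=G(z)-G(z+y)$. Applying (9) to $\theta'$ gives $|\exp(2\pi\mathrm i\,w^\top\beta'_j)-1|\le C\Delta$. Step 3 gives $|w^\top\beta'_j-1|\le1/2$, and therefore $|w^\top\beta'_j-1|\le C\Delta$.

For real $|z|\le1$ and $0\le t\le2\pi$, evaluating $G$ at $z+\mathrm itw$ now yields
$$|\Psi_b(a_1e^{\mathrm it},a_2e^{\mathrm it})-\Psi_{b'}(a'_1e^{\mathrm it},a'_2e^{\mathrm it})|\le C\Delta,$$
where $a_j=a_j(z)$ and $a'_j=a'_j(z)$. Compare the first two Fourier coefficients and use $c_{20}=-c_{10}^2/2$. This gives
$$|c_{10}a_1-c'_{10}a'_1|+|c_{11}a_1a_2-c'_{11}a'_1a'_2|\le C\Delta.$$
All four products are bounded away from zero. The logarithms of their absolute values are affine in $z$, so
$$|\beta_1-\beta'_1|+|\beta_2-\beta'_2|\le C\sqrt{\zeta\rho}\le Ce^{-K/2}.\tag{10}$$

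**Step 5: Reduction to moments.** For $m=1,\dots,2K+1$, let $z_m=w\log m$, so that $a_1(z_m)=a_2(z_m)=m$. By (10), all $|a_j|$ and $|a'_j|$ are at most $CK$ on the polydisc of radius $R'$ about $z_m$. The Gaussian density on $z_m+Q$ is at least $e^{-CK}$. Hence (8) and Lemma A.2 give $|G(z_m)|\le e^{CK}\sqrt{\zeta\rho}$.

Use (8) and (10) to replace the primed slopes by the unprimed ones. Then
$$|\Psi_b(m,m)-\Psi_{b'}(m,m)|\le\xi:=e^{CK}\sqrt{\zeta\rho}.$$
For $k=0,\dots,K$, put $x_k=e^{-U_1(k/K)-U_2(k/K)}$ and $g_k=\pi_{k+1}-\pi_k$, with $\pi_0=\pi_{K+1}=0$. For every $m\ge0$,
$$\Psi_b(m,m)=\sum_{k=1}^K\pi_k(x_{k-1}^m-x_k^m)=\sum_{k=0}^Kg_kx_k^m.$$
Consequently, every monic polynomial $P$ of degree at most $2K+1$ with all roots in $[0,1]$ satisfies
$$\Big|\sum_kg_kP(x_k)-\sum_kg'_kP(x'_k)\Big|\le2^{2K+1}\xi.\tag{11}$$

**Step 6: Recovery of the baselines.** These moments form a Prony system (see Batenkov & Yomdin, 2013), which we invert directly. By (A2) and (A4), in both models $e^{-CK}\le|g_k|\le1$ and $|x_k-x_l|\ge c|k-l|/K$. Hence
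$$\prod_{l\ne k}|x_k-x_l|\ge(c/K)^Kk!\,(K-k)!\ge e^{-CK}.$$
Let $x'_{\iota(k)}$ be a primed node nearest to $x_k$. Since $|x_k-x'_l|\ge|x'_{\iota(k)}-x'_l|/2$, we also have $\prod_{l\ne\iota(k)}|x_k-x'_l|\ge e^{-CK}$.

Apply (11) to $\prod_{l\ne k}(x-x_l)\prod_l(x-x'_l)$. Only one term survives, and we obtain $|x_k-x'_{\iota(k)}|\le e^{CK}\xi$.

Suppose this bound is less than half the minimum spacing of the $x_k$. Then $\iota$ is strictly increasing, so it is the identity. Apply (11) to $P=\prod_{l\ne k}(x-x_l)(x-x'_l)$. Since $|P(x_k)|\ge e^{-CK}$ and $P$ is $2K$-Lipschitz on $[0,1]$, we get $|g_k-g'_k|\le e^{CK}\xi$. The identities
$$\pi_k=\sum_{l<k}g_l,\qquad b_{1k}+b_{2k}=K\log(x_{k-1}/x_k)$$
give $\max_{j,k}|b_{jk}-b'_{jk}|\le e^{CK}\xi$. In the remaining case $\xi\ge e^{-CK}$, and the same conclusion follows from (A2).

Together with (10), this gives $\rho\le e^{CK}\sqrt{\zeta\rho}$, which proves (5). The lower bound on its constant is proved in Step 4 of Appendix A.4. $\square$

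## A.4. Proof of Theorem 3.4 and Remark 3.5

We use three published results.

* **Robust estimation** (Birgé, 2006). Let $D\ge1$. Suppose that, for every $r>0$, a family $\mathcal P$ of laws has a Hellinger $r$-net with at most $e^{Dx^2}$ points in every ball of radius $xr$, $x\ge2$. Then some estimator in $\mathcal P$, based on $n$ independent draws from any law $P$, satisfies $Eh^2(P,\hat P)\le C\{h^2(P,\mathcal P)+D/n\}$.
* **Fano's inequality.** Suppose $S\ge4$ laws have pairwise Hellinger distances at least $2s$ and pairwise KL divergences at most $(\log S)/(4n)$. For any estimator based on $n$ draws, one of these laws makes its Hellinger error at least $s$ with probability at least $1/4$.
* **Gaussian waist inequality** (Gromov, 2003; see Klartag, 2017). Let $T:\mathbb R^m\to\mathbb R^\ell$ be continuous, with $1\le\ell\le m$. Some fiber of $T$ has, for every $r>0$, an $r$-neighborhood of standard Gaussian measure at least $P\{|N(0,I_\ell)|\le r\}$.

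**Step 1: Upper bounds.** Restrict the slopes in $\Theta_0$ to a subspace $V$. By Lemma A.1, the resulting family is bi-Lipschitz to a Euclidean set of dimension $2K+2\dim V$. A volume bound verifies Birgé's condition with $D=C(K+\dim V)$. Lemma A.1 also converts the Hellinger risk to KL risk.

Taking $V=\mathbb R^d$ gives risk at most $C(K+d)/n$. Next, $\|F_{\tilde\theta}-F_\theta\|\le2\varepsilon$. By (4), projecting the true slopes on $\operatorname{span}(\tilde\beta_1,\tilde\beta_2)$ moves $\theta$ by at most $C\varepsilon$. So the reduced fit has risk at most $C(K/n+\varepsilon^2)$. By (5), the teacher fit has loss at most $e^{CK}\varepsilon^2$. All three losses are bounded by $C$. Choosing the estimator with the smallest bound proves $\mathcal R\le C\psi_C$.

**Step 2: Lower bound for the slopes.** Let $b^\circ_{1k}$ equal 1 for odd $k$ and 3 for even $k$, and put $b^\circ_{2k}=4-b^\circ_{1k}$. Take $\beta_1=\beta_2=e_1+\delta x$, where $\delta\le1/2$ and $x$ ranges over a $1/4$-separated subset of the unit ball with at least $4^d$ points. These parameters lie in $\Theta$.

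Set $\delta^2=c\min(1,d/n,\varepsilon^2)$. By Lemma A.1, the teacher corresponding to $x=0$ is admissible for all of them. Fano's inequality and $\mathrm{KL}\ge h^2$ give $\mathcal R\ge c\delta^2$.

**Step 3: Many baselines with the same summaries.** Let $m=\lceil K/32\rceil$, and index $x\in[0,1]^m$ by the last $m$ intervals. On those intervals put
$$b_{1k}=b^\circ_{1k}+\delta x_k,\qquad b_{2k}=b^\circ_{2k}-\delta x_k,\qquad0<\delta\le1/2.$$
Keep $b^\circ$ elsewhere. These baselines satisfy (A2) and (A4).

Let $T:[0,1]^m\to\mathbb R^\ell$ be continuous, with $\ell\le m/20000$, and put $r=\sqrt m/100$. We claim that some fiber of $T$ contains an $r$-separated set $X$ with $|X|\ge4^m$.

The coordinatewise normal distribution function is 1-Lipschitz and sends Gaussian measure to uniform measure on the cube. Compose it with $T$. Since $\ell\le r^2/2$, the waist inequality and Markov's inequality give a fiber whose $r$-neighborhood has volume at least $1/2$. For $\ell=0$ this is trivial. Take a maximal $r$-separated subset $X$ of the fiber. Balls of radius $2r$ about its points cover the neighborhood, and each has volume at most $(2r\sqrt{2\pi e/m})^m\le12^{-m}$. So $|X|\ge12^m/2\ge4^m$.

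For fixed slopes, distinct points of $X$ give parameters with $c\delta\le\rho\le C\delta$. Fano's inequality therefore gives risk at least $c\delta^2$, provided that $\delta^2\le cK/n$ and one teacher is admissible for all of $X$.

**Step 4: Lower bound for timing.** Taylor's theorem shows that, when $0\le y^*-y\le y/3$,
$$0\le e^{-y}-e^{-y^*}\sum_{i<L}\frac{(y^*-y)^i}{i!}\le3^{-L}\,\frac{e^{-y}y^L}{L!}\le3^{-L}.\tag{12}$$
Take $\beta_1=\beta_2=e_1$, $L=\lfloor m/20000\rfloor$ and $T(x)=(\sum_kx_kk^i)_{0\le i<L}$. With $s=4e^{z_1}/K$,
$$F_x(z)-F_{x'}(z)=\frac\delta4(1-e^{-s})\sum_{k>K-m}(x_k-x'_k)e^{-s(k-1)}.$$
For these $k$, (12) applies with $y=s(k-1)$ and $y^*=s(K-1)$. The polynomial part cancels when $T(x)=T(x')$. Hence
$$\sup_z|F_x(z)-F_{x'}(z)|\le\delta m3^{-L},\qquad x,x'\in X.\tag{13}$$
Since $3^L/m\ge ce^{cK}$, this proves the last assertion of Theorem 3.3.

Now take $\delta^2=c\min(1,K/n,9^L\varepsilon^2/m^2)$. By (13), the teacher of any one member of $X$ is admissible for all of $X$. Step 3 gives $\mathcal R\ge c\min(1,K/n,e^{cK}\varepsilon^2)$. Averaging this bound with that of Step 2 proves the theorem.

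For Remark 3.5, take $\delta^2=c\min(1,K/n)$ and $N\le3^L/(8m)$. By (13), the law of the external sample under each member of $X$ is within total variation $1/8$ of one fixed law. Fano's error probability thus decreases by at most $1/8$. $\square$

## A.5. Proof of Proposition 4.1

Use Step 3 of Appendix A.4 with the given slopes, $\delta^2=c\min(1,K/n)$ and $L=\lfloor\sqrt{m/20000}\rfloor$. Put $t_0=1-m/K$. Let $T(x)$ list the at most $L^2$ numbers
$$\int_{t_0}^1U_1^pU_2^q\,dU_1,\qquad p,q\ge0,\quad p+q<L.$$
We claim that $T(x)=T(x')$ implies $\sup_z|F_x-F_{x'}|\le(L+1)3^{-L}$. This is trivial for $L=0$.

For $L\ge1$ we have $t_0\ge15/16$. The numbers $U_j^*=U_j(t_0)+1/4$ do not depend on $x$. On $[t_0,1]$ we have $U_j\ge15/16$ and $0\le U_j^*-U_j\le U_j/3$. Apply (12) inside (6) on this range, with $y=a_1U_1+a_2U_2$ and $y^*=a_1U_1^*+a_2U_2^*$.

The integral over $[0,t_0]$ and the polynomial part are the same for $x$ and $x'$. Since $a_1\le2y$, $\int_{t_0}^1dU_1\le1/4$ and $e^{-y}y^{L+1}/L!\le L+1$, each remainder lies in $[0,(L+1)3^{-L}]$. This proves the claim.

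Finally, $(L+1)3^{-L}\le Ce^{-c\sqrt K}\le\varepsilon$. One teacher is therefore admissible for all of $X$, and Step 3 gives the result. $\square$

## A.6. Proof of Proposition 4.2

The construction places the vertices of two cumulative hazard paths on an ellipse. It adapts the cancellation between alternating vertices of a regular polygon that is familiar from tomography (Lorentz, 1949).

Put $A=a_1+a_2$, $B=(a_1-a_2)/2$ and $\alpha=\pi/(2m)$. Since $t_i=\kappa\sin\alpha\,\sin(\varphi_i-\alpha)$, telescoping gives
$$\sum_{l\le i}t_l=\frac\kappa2(1-\cos\varphi_i),\qquad\sum_{l\le i}(-1)^lt_l=\frac\kappa2(-1)^i\tan\alpha\,\sin\varphi_i.$$
Survival through interval $i+1$ is therefore $S_i^\pm=g(\pm(-1)^i\varphi_i)$, where
$$g(\varphi)=\exp\Big\{-\frac{\kappa A}2(3-\cos\varphi)-\frac{\kappa B}2\tan\alpha\,\sin\varphi\Big\}.$$

Given an event in interval $i+1$, $i\ge1$, cause 1 has probability $\bar q\pm(-1)^iq$. Here $\bar q$ and $q$ depend only on $a_1,a_2$, and $|q|\le1/2$. The first interval is common to both models, as are $S_0^\pm$ and $S_m^\pm$. Hence
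$$F^+-F^-=q\sum_{i=1}^m(-1)^i\big(S^+_{i-1}+S^-_{i-1}-S^+_i-S^-_i\big)=-2q\sum_{i=-m+1}^m(-1)^ig(\varphi_i).$$
In terms of Fourier coefficients, the last sum equals $2m\sum_{l\text{ odd}}\hat g(lm)$.

The function $g$ is entire and $2\pi$-periodic. We have $|B|/A\le1/2$ and $\tan\alpha\le1$. So on the lines $|\operatorname{Im}\varphi|=\log5$,
$$\operatorname{Re}\{\cos\varphi-(B/A)\tan\alpha\,\sin\varphi\}\le\frac{\sqrt5}2\cosh(\log5)<3.$$
Thus $|g|\le1$ on these lines, and shifting the contour gives $|\hat g(l)|\le5^{-|l|}$. Therefore
$$|F^+-F^-|\le\frac{4m\,5^{-m}}{1-5^{-2m}}\le5m\cdot5^{-m}.\qquad\square$$
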